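# Probability Flows Are Optimal Transport up to a Universal Constant for Every Log-Concave Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models pair each data point with a latent code by integrating the probability flow ODE. This pairing is not the optimal transport map, but it has been conjectured to be approximately optimal. We prove that its quadratic cost is within a universal constant factor of the optimum for every log-concave prior, every data distribution with finite second moment, and every dimension. The prior need not be Gaussian, smooth or strongly log-concave, so the result includes reflected diffusions on arbitrary convex bodies. The same bound holds between any two noise levels. The main mathematical tool is an inequality that extends the displacement convexity of relative entropy from optimal couplings to arbitrary ones, with an error measured through Gaussian channels. We also show that the theorem fails on curved spaces. On $n$-dimensional manifolds of positive Ricci curvature, holonomy can make the flow more expensive than optimal transport by a factor of order $\log n$. This order is sharp when the curvature and the optimal cost are bounded below by one.

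## 1 Introduction

A diffusion model turns data into noise by running a Langevin diffusion toward a prior $\pi$. The marginals $\mu_t$ of this diffusion are also carried by a deterministic equation, the probability flow ODE (Song et al., 2021). Its solution $X_t$ assigns a latent code to each data point, and this code is used for inversion, editing and translation between domains. Over an infinitesimal time step, the flow is an optimal transport. It is natural to ask how much of this optimality survives when the steps are composed.

Exact optimality does not survive. Kim and Milman (2012) studied the flow map for log-concave reference measures and left open whether it differs from the Brenier map. Tanana (2021) showed that it can. Khrulkov et al. (2023) found the two maps numerically indistinguishable for the standard Gaussian prior, but Lavenant and Santambrogio (2022) gave a counterexample there too. What remains is the hypothesis of Khrulkov et al. that the flow is approximately optimal for arbitrary data. We establish it up to a constant factor for all log-concave priors at once. There is an absolute constant $C$ such that
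$$
\mathbb E|X_t-X_s|^2\le C\,W_2^2(\mu_s,\mu_t)\qquad\text{for all }0\le s\le t\le\infty .
$$

The technical core is an approximate monotonicity inequality. If the score were monotone along *every* coupling, the flow could never move away from a fixed sample of the prior, and the theorem would follow at once. The score is monotone only along optimal couplings. We bound the defect along an arbitrary coupling by the *roughness* of its displacement, which measures how much of the displacement a noisy observer loses near a given noise level. We then show that the flow has a bounded total budget of roughness. The argument uses no formula for the transition kernel and no bound on the Hessian of the score or the Jacobian of the flow.

This generality matters because many diffusions used in learning have non-Gaussian stationary laws. Reflected diffusion models use the uniform law on a convex body (Lou and Ermon, 2023), and deterministic particle methods follow the probability flow of a general Fokker–Planck equation (Boffi and Vanden-Eijnden, 2023). Riemannian diffusion models (De Bortoli et al., 2022) change the metric as well, and Khrulkov et al. suggested adapting the diffusion to a feature-based cost. For such models we give a negative answer: even positive Ricci curvature permits a logarithmic gap.

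Several lines of earlier work are related. Otto and Villani (2000) bound the length of the curve $(\mu_t)$. Under a log-Sobolev inequality this bounds the cost of the flow by a multiple of $\mathrm{KL}(\mu_0|\pi)$, which can be arbitrarily larger than $W_2^2(\mu_0,\pi)$. Lipschitz estimates for the flow map (Kim and Milman, 2012; Fathi et al., 2024) require structure on the data. Abdelgalil and Georgiou (2026) study the holonomy produced by composing optimal maps. Recent discussions of diffusion and optimal transport include Biroli and Mézard (2026) and Mirafzali and Marinescu (2026).

Our proof draws on two further ideas. Convexity along all couplings is the *total convexity* of Cavagnari et al. (2023). Entropy lacks this property, and our inequality is a quantitative substitute. Conditioning a log-concave law on a Gaussian observation to make it strongly log-concave is the mechanism of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022) and of the proximal sampler (Chen et al., 2022).

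Section 2 collects the background. Section 3 introduces roughness and states the monotonicity inequality. Section 4 derives the main theorem and treats manifolds. The longer proofs are in the appendices.

## 2 Setup and Background

For random vectors we write $\langle Z,Z'\rangle=\mathbb E[Z\cdot Z']$ and $\|Z\|^2=\langle Z,Z\rangle$. The symbol $\lesssim$ hides an absolute constant, which never depends on the dimension or the prior.

### 2.1 Optimal Transport and Relative Entropy

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment. The distance $W_2(\nu,\nu')$ is the minimum of $\|X-Y\|$ over couplings of $\nu$ and $\nu'$.

A *log-concave prior* is a probability measure $\pi=e^{-V}dx$ with $V:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ convex and lower semicontinuous. Let $\Omega$ be the interior of $\{V<\infty\}$. We call $\nu=g\pi\in\mathcal P_2$ *regular* if $g\in W^{1,1}_{\rm loc}(\Omega)$ and
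$$I(\nu|\pi)=\int|\nabla\log g|^2d\nu<\infty .$$

**Theorem 1** (Ambrosio et al., 2008, Sections 9.4, 10.1 and 10.4). *Let $\pi$ be log-concave.*

1. *(Monotonicity.) If $g\pi$ and $g'\pi$ are regular and $(X,Y)$ is an optimal coupling of them, then $\langle\nabla\log g(X)-\nabla\log g'(Y),X-Y\rangle\ge0$.*
2. *(Chain rule.) Suppose $t\mapsto Z_t$ is absolutely continuous in $L^2$ and $Z_t\sim g_t\pi$, with $I(g_t\pi|\pi)$ locally bounded. Then $\mathrm{KL}(g_t\pi|\pi)$ is absolutely continuous, with derivative $\langle\nabla\log g_t(Z_t),\dot Z_t\rangle$. This also holds with Lebesgue measure in place of $\pi$.*

If $V-|x|^2/(2h)$ is convex, the Talagrand and log-Sobolev inequalities (Bakry and Émery, 1985; Otto and Villani, 2000) give
$$
W_2^2(\nu,\pi)\le2h\,\mathrm{KL}(\nu|\pi)\le h^2I(\nu|\pi).\tag{1}
$$

### 2.2 The Probability Flow

Let $\mu_0\in\mathcal P_2$ be supported in $\overline\Omega$, and let $\mu_t=f_t\pi$ be the Wasserstein gradient flow of $\mathrm{KL}(\cdot|\pi)$. This is the law of the Langevin diffusion $dZ_t=-\nabla V(Z_t)dt+\sqrt2\,dW_t$, reflected at $\partial\Omega$. Put
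$$v_t=-\nabla\log f_t,\qquad H(t)=\mathrm{KL}(\mu_t|\pi),\qquad I(t)=I(\mu_t|\pi).$$

**Theorem 2** (Ambrosio et al., 2008, Sections 2.4 and 11.2). *The flow is continuous in time and is a contraction in $W_2$. For $t>0$, the measure $\mu_t$ is regular and $I(t)$ is nonincreasing. Moreover $\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=0$, and for almost every $t$,*
$$
H'(t)=-I(t),\qquad \tfrac12\tfrac{d}{dt}W_2^2(\mu_t,\nu)\le \mathrm{KL}(\nu|\pi)-H(t)\quad(\nu\in\mathcal P_2).
$$

Taking $\nu=\mu_\tau$ and integrating gives
$$
\tau^2I(\tau)\le2\int_0^\tau tI(t)\,dt\le W_2^2(\mu_0,\mu_\tau).\tag{2}
$$

**Definition 3** (Probability flow). A *probability flow* is a process $(X_t)_{t>0}$ with locally absolutely continuous paths such that $X_t\sim\mu_t$ and $\dot X_t=v_t(X_t)$.

Such a process exists by the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). When $V$ is smooth on $\mathbb R^d$, it is the classical solution of the ODE. Changing the noise schedule only reparametrizes time.

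### 2.3 Gaussian Channels

Write $\operatorname{mmse}(Z|S)=\|Z-\mathbb E[Z|S]\|^2$, and let $\mathrm{MI}$ denote mutual information. Let $Z\in L^2$, and let $Z^h$ be $Z$ plus independent $N(0,hI_d)$ noise, with density $p_h$. We use the following facts and their conditional versions.

**Tweedie's formula.** We have $\nabla\log p_h(Z^h)=(\mathbb E[Z|Z^h]-Z^h)/h$.

**De Bruijn's identity** (Stam, 1959). The differential entropy of $Z^h$ has derivative $\frac12\|\nabla\log p_h(Z^h)\|^2$ in $h$.

**The I–MMSE formula** (Guo et al., 2005). We have $\mathrm{MI}(Z;Z^h)=\frac12\int_h^\infty\operatorname{mmse}(Z|Z^a)\,a^{-2}da$.

**Scores of marginals.** Suppose a joint density $p(z,z')$ with respect to a product measure is weakly differentiable in $z$, and $\mathbb E|\nabla_z\log p|<\infty$. Integrate out some or all coordinates of $z'$. By Fubini's theorem the result is weakly differentiable in $z$. Its logarithmic gradient is the conditional expectation of $\nabla_z\log p$ given the remaining variables.

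## 3 Monotonicity Along Arbitrary Couplings

We first explain what exact monotonicity would give and why it fails. We then define the quantity that measures the failure.

### 3.1 Exact Monotonicity

Couple $Y\sim\pi$ optimally with $X_0$, and keep $Y$ fixed as the flow runs. Then
$$\tfrac{d}{dt}\|X_t-Y\|^2=2\langle v_t(X_t),X_t-Y\rangle .$$
Whenever $(X_t,Y)$ is optimal, Theorem 1 makes the right side nonpositive. If this held for all $t$, the triangle inequality would give $\|X_t-X_0\|\le2W_2(\mu_0,\pi)$. This is the Fejér argument from convex optimization. The difficulty is that the flow does not preserve optimality of the coupling.

**Example: Gaussians.** Let $\pi=N(0,\sigma^2I_d)$ and $X\sim N(0,s^2I_d)$ with $s<\sigma$. The velocity is $v(x)=(s^{-2}-\sigma^{-2})x$. For the coupling $Y=-(\sigma/s)X$,
$$\langle v(X),X-Y\rangle=d\,(1-s^2/\sigma^2)(1+\sigma/s),$$
which is positive and can be arbitrarily large.

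### 3.2 Roughness of a Coupling

Let $X,Y,v$ be square-integrable random vectors on one probability space, and put $D=X-Y$. Take standard Brownian motions $B,B'$, independent of each other and of everything else, and define
$$X^h=X+B_h,\qquad Y^h=Y+B_h,\qquad D^a=D+B'_a .$$

**Definition 4** (Roughness). Let $m(b)=\operatorname{mmse}(D|Y^b,D^b)$ and $\omega(h)^2=\operatorname{mmse}(v|X^h)$. For $b>0$ set
$$
N_j(b)=m(4^{j+2}b)-m(4^{-j-2}b),\qquad R(b)=\sum_{j\ge0}2^{-j/2}N_j(b),
$$
$$
A(b)=\|v\|^2+\sum_{j\ge0}2^{j/2}\,\omega(2^{-j}b)^2 .
$$

The *roughness* $R(b)$ measures the part of $D$ that is lost as the noise variance passes through $b$. A translation has zero roughness, however long it is. The quantity $A(b)$ measures the size of $v$ and its sensitivity to blurring $X$.

For $P\in\{X,Y\}$, let $S^P(h,a)$ be the gradient in $x$ of $\log p(D^a\,|\,P^h=x)$, evaluated at $x=P^h$. Put $F^P(h,a)=\|S^P(h,a)\|^2$.

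**Lemma 5** (Channel estimates). *Let $P\in\{X,Y\}$.*

1. *Any two of the numbers $\operatorname{mmse}(D|X^h,D^a)$ and $\operatorname{mmse}(D|Y^h,D^a)$, with $h,a$ ranging over $[4^{-j-1}b,4^{j+1}b]$, differ by at most $N_j(b)$.*
2. *$S^P(h,a)$ is a reverse martingale in $a$, with mean zero given $P^h$. In particular $F^P(h,a)$ is nonincreasing in $a$. Moreover,*
$$
\int_h^{2h}F^P(h',a)\,dh'=\int_a^\infty\big[\operatorname{mmse}(D|P^{2h},D^{a'})-\operatorname{mmse}(D|P^h,D^{a'})\big]\frac{da'}{a'^2}.
$$
3. *If $A(b)<\infty$, $k\ge0$ is an integer and $0<h\le4^kb$, then*
$$\big|\langle v,D-\mathbb E[D|P^h,D^h]\rangle\big|\lesssim2^{k/4}\sqrt{A(b)R(b)} .$$

The proof is in Appendix B.1. Log-concavity plays no role in it.

### 3.3 Approximate Monotonicity

**Theorem 6** (Approximate monotonicity). *Let $\pi$ be log-concave, and let $(X,Y)$ be any coupling of regular measures $f\pi$ and $f'\pi$. Put $v=-\nabla\log f(X)$ and $v'=-\nabla\log f'(Y)$. Then for every $b>0$,*
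$$
\langle v,X-Y\rangle\le C_0\Big(bA(b)+b\|v'\|^2+\frac{R(b)}b\Big)+\|v'\|\,\|X-Y\|,
$$
*where $C_0$ is an absolute constant.*

Appendix A contains the proof. We condition on a noisy observation of $(X,D)$ and apply Theorem 1 to the two conditional laws. Replacing their coupling by an optimal one does not change the conditional mean of $D$. The fluctuation around that mean is controlled by the strong convexity that conditioning creates. Since the given coupling may be very irregular, we first smooth the dependence of the observation on $X$ and on $Y$.

## 4 The Transport Cost of the Probability Flow

### 4.1 Log-Concave Priors

Let $(X_t)$ be a probability flow, and let $Y\in L^2$ be a fixed random vector on the same space. Write $\omega_t,A_t,R_t$ for the quantities of Definition 4 attached to $(X_t,Y,v_t(X_t))$. Two lemmas control the errors in Theorem 6 after integration in time.

**Lemma 7** (The velocity is stable under blurring). *For $s,h>0$ we have $\int_s^\infty\omega_t(h)^2dt\le hI(s)$. Consequently, for $K\ge1$,*
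$$\int_0^\tau tA_t(Kt)\,dt\lesssim K\,W_2^2(\mu_0,\mu_\tau).$$

**Lemma 8** (Roughness budget). *Suppose $\mu_0$ is regular, and let $D_*=\sup_{t\le\tau}\|X_t-Y\|$. For every $K\ge1$,*
$$\int_0^\tau R_t(Kt)\,\frac{dt}t\lesssim D_*^2+\int_0^\tau tA_t(Kt)\,dt .$$

These are proved in Appendices B.2 and B.3. The constant in Lemma 8 does not depend on $K$, whereas Theorem 6 divides the roughness by $b=Kt$. A large $K$ therefore lets us absorb this term.

**Theorem 9** (Constant-factor optimality). *There is an absolute constant $C$ with the following property. Let $\pi$ be any log-concave prior on $\mathbb R^d$, and let $\mu_0\in\mathcal P_2$ be supported in $\overline\Omega$. Every probability flow has $L^2$ limits $X_0\sim\mu_0$ and $X_\infty\sim\mu_\infty:=\pi$, and*
$$
W_2^2(\mu_s,\mu_t)\le\mathbb E|X_t-X_s|^2\le C\,W_2^2(\mu_s,\mu_t)\qquad(0\le s\le t\le\infty).
$$

*Proof.* The first inequality holds for every coupling. For the second, start with $0<s<t<\infty$. After shifting time we may consider the times $0$ and $\tau$, with $\mu_0$ regular. Put $W=W_2(\mu_0,\mu_\tau)$. On an extension of the probability space, choose $Y\sim\mu_\tau$ with $\|X_0-Y\|=W$. The number $D_*$ of Lemma 8 is finite because $I$ is bounded.

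Apply Theorem 6 to $(X_t,Y)$ with $b=Kt$. Here $\|v'\|^2=I(\tau)$. Integrating the derivative of $\|X_t-Y\|^2$ gives
$$
D_*^2\le W^2+2C_0\Big(K\!\int_0^\tau\! tA_t(Kt)\,dt+K\tau^2I(\tau)+\frac1K\!\int_0^\tau\! R_t(Kt)\frac{dt}t\Big)+2\tau\sqrt{I(\tau)}\,D_* .
$$
By (2) and Lemmas 7 and 8, there is an absolute $C_1\ge1$ such that, for all $K\ge1$,
$$D_*^2\le C_1K^2W^2+\frac{C_1}KD_*^2+2WD_* .$$
Taking $K=2C_1$ yields $D_*\lesssim W$. Hence $\|X_\tau-X_0\|\le D_*+W\lesssim W$.

It remains to treat the endpoints. We have $\mu_t\to\mu_0$ in $W_2$ as $t\to0$. Theorem 2 with $\nu=\pi$ gives $H(t)\le W_2^2(\mu_0,\pi)/(2t)$, so $\mu_t\to\pi$ weakly as $t\to\infty$. If $f_0$ exists and is bounded, then every $f_t$ has the same bound, and the convergence holds in $W_2$. By density and contraction, it holds in $W_2$ for every $\mu_0$. The inequality just proved now shows that $X_t$ is Cauchy in $L^2$ at both ends, and it passes to the limits. ∎

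The proof must use the comparison point $Y$, and not only the energy bound (2). This can be seen without noise. The gradient flow of $|x|^p$, $p\ge2$, started at $1$ travels distance $1$, while $\int_0^\infty t|\dot x_t|^2dt=1/(2p)$. A convex potential can thus push in the same direction over many time scales. Theorem 6 charges nothing for the length of such a coherent displacement.

### 4.2 Riemannian Diffusion Models

Let $(M,g)$ be a closed connected manifold of dimension $n$ with $\mathrm{Ric}\ge g$, and let $\pi$ be its normalized volume. For a smooth positive density $f_0$, let $\mu_t=f_t\pi$ be the heat flow, and let $X_t$ follow $-\nabla\log f_t$ from $X_0\sim\mu_0$. Relative entropy is strongly displacement convex here, and (2) still holds (Erbar, 2010). Nevertheless Theorem 9 fails.

**Theorem 10** (A logarithmic gap under positive curvature). *Write $W=W_2(\mu_0,\pi)$.*

1. *In this setting, $\mathbb E\,d(X_0,X_\infty)^2\lesssim W^2\log(2+n/W^2)$.*
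2. *For every sufficiently large $n$, there are such $M$ and $\mu_0$ with $W\ge1$ and $\mathbb E\,d(X_0,X_\infty)^2\gtrsim W^2\log n$.*

*In particular, the worst ratio among instances with $W\ge1$ is of order $\log n$.*

The proof is in Appendix B.4. The example is a sphere bundle, with data uniform on each fiber. The flow acts on the fibers by parallel transport, and it adds a rotation in the same direction at each of about $\log n$ time scales. These rotations move the particles without changing their law. Thus Theorem 9 is not a formal consequence of displacement convexity.

## 5 Conclusion

For every log-concave prior on Euclidean space, the probability flow solves the quadratic transport problem up to a universal factor, simultaneously for all pairs of noise levels. A positive lower bound on Ricci curvature does not give such a guarantee.

We have not computed the constant in Theorem 9, and the one produced by our proof is large. The known counterexamples show that the best constant exceeds one. Our results concern exact scores in continuous time, so the effects of score estimation and discretization remain to be studied. We also do not know whether the dependence on $W$ inside the logarithm in Theorem 10 can be removed.

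## References

- Abdelgalil, M. and Georgiou, T. T. (2026). The holonomy of optimal mass transport: the smooth case. arXiv:2608.15585.
- Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.
- Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.
- Besse, A. (1987). *Einstein Manifolds*. Springer.
- Biroli, G. and Mézard, M. (2026). Some remarks on the connection between generative diffusion and optimal transport. arXiv:2610.13614.
- Boffi, N. and Vanden-Eijnden, E. (2023). Probability flow solution of the Fokker–Planck equation. *Mach. Learn.: Sci. Technol.*
- Cavagnari, G., Savaré, G. and Sodini, G. E. (2023). A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. arXiv preprint.
- Cheeger, J. and Yau, S.-T. (1981). A lower bound for the heat kernel. *Comm. Pure Appl. Math.*
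- Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- De Bortoli, V., Mathieu, E., Hutchinson, M., Thornton, J., Teh, Y. W. and Doucet, A. (2022). Riemannian score-based generative modelling. *NeurIPS*.
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*
- Erbar, M. (2010). The heat equation on manifolds as a gradient flow in the Wasserstein space. *Ann. Inst. H. Poincaré Probab. Statist.*
- Fathi, M., Mikulincer, D. and Shenfeld, Y. (2024). Transportation onto log-Lipschitz perturbations. *Calc. Var. PDE*.
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
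- Khrulkov, V., Ryzhakov, G., Chertkov, A. and Oseledets, I. (2023). Understanding DDPM latent codes through optimal transport. *ICLR*.
- Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*
- Lavenant, H. and Santambrogio, F. (2022). The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*
- Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.*
- Lou, A. and Ermon, S. (2023). Reflected diffusion models. *ICML*.
- Mirafzali, E. and Marinescu, R. (2026). Geometry and stochastic analysis of flow and diffusion models: a survey. arXiv:2611.12107.
- Nash, J. C. (1979). Positive Ricci curvature on fibre bundles. *J. Differential Geom.*
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
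- Song, Y., Sohl-Dickstein, J., Kingma, D., Kumar, A., Ermon, S. and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Stam, A. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*.
- Tanana, A. (2021). Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.*

## Appendix A: Proof of Approximate Monotonicity (Theorem 6)

Write $A=A(b)$, $R=R(b)$ and $N_j=N_j(b)$. We may assume $A<\infty$.

**Step 1: choosing a scale.** For $\beta\in[b,2b]$ put
$$F_j=F^X(2^{-j}\beta,4^j\beta),\qquad F_j'=F^Y(\beta/2,4^j\beta/3).$$
These numbers can only increase if their second arguments are replaced by $4^jb$ and $4^{j-1}b$. By parts 1 and 2 of Lemma 5, the average of $F_j+F_j'$ over $\beta$ is therefore $\lesssim b^{-2}2^j\sum_{i\ge j}4^{-i}N_i$. Since
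$$\sum_{j\ge0}2^{3j/2}\sum_{i\ge j}4^{-i}N_i\lesssim R,$$
some $\beta$ satisfies $\beta^2\sum_j2^{j/2}(F_j+F_j')\lesssim R$.

The theorem is invariant under dilations of $\mathbb R^d$, so we rescale to make $\beta=1$. Then $b\in[\frac12,1]$ and
$$
\sum_{j\ge0}2^{j/2}(F_j+F_j')\lesssim R,\qquad\sum_{j\ge0}2^{j/2}\omega(2^{-j})^2\lesssim A.\tag{3}
$$
The second bound uses that $\omega$ is nondecreasing and at most $\|v\|$.

Fix an integer $\ell\ge1$. For $0\le j\le\ell$ let $x_j=X^{2^{-j}}$ and $u_j=D^{4^j}$. Put
$$\theta=x_0,\qquad\Theta=(\theta,u_0),\qquad z=\nabla_\theta\log p(\Theta),$$
where $p$ is the density of $\Theta$. Define $e_j=\mathbb E[D|\theta,u_j]$, $e_{\ell+1}=\mathbb E[D|\theta]$ and $e=e_0$.

The $e_j$ form a reverse martingale, and Lemma 5 gives $\|e-e_{j+1}\|^2\le N_{j+1}$ for $j<\ell$. Hence
$$
\sum_{j=0}^\ell2^{-j/2}\|e_j-e_{j+1}\|^2\le\sum_{j=0}^\ell2^{-j/2}\|e-e_{j+1}\|^2\lesssim R_\ell:=R+2^{-\ell/2}\|D\|^2.\tag{4}
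$$

We next build a new joint law for $(X,\Theta)$ and another for $(Y,\Theta)$. Each keeps both marginals. A bar denotes conditional expectation given $\Theta$ under the relevant new law. The quantities $z$ and $e_j$ remain the same functions of their arguments.

**Step 2: a new law for $(X,\Theta)$.** Let $\kappa_j(u_j|x_j,u_{j+1})$ be the conditional density under the original law, with $u_{\ell+1}$ omitted. Define $\mathbb Q$ as follows. Draw $X$ and $B$ as before, and then draw $u_\ell,u_{\ell-1},\dots,u_0$ successively from these kernels. We claim that for every $j$,
$$
(x_0,\dots,x_j,u_j,\dots,u_\ell)\text{ has its original law under }\mathbb Q.\tag{5}
$$
Under the original law, $x_0,\dots,x_{j-1}$ arise from $x_j$ by adding independent noise, and $u_{j+2},\dots,u_\ell$ arise in the same way from $u_{j+1}$. So $\kappa_j$ is also the conditional density of $u_j$ given all the other variables in (5). The claim follows by downward induction on $j$.

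Let $\sigma_j=\nabla_{x_j}\log\kappa_j$. By Bayes' rule, for $j<\ell$,
$$\sigma_j=S^X(2^{-j},4^j)-S^X(2^{-j},4^{j+1}),$$
and for $j=\ell$ the second term is absent. Lemma 5 and (5) give
$$
\|\sigma_j\|^2\le F_j,\qquad\mathbb E_{\mathbb Q}[\sigma_j\,|\,X,B,u_{j+1},\dots,u_\ell]=0.\tag{6}
$$

Write $x_j=(1-2^{-j})X+2^{-j}\theta+w_j$, where the Brownian bridge values $w_j$ are independent of $(X,\theta)$. Given these values, the density of $(X,\theta,u_0,\dots,u_\ell)$ with respect to $\pi\otimes\text{Lebesgue}$ is proportional to
$$f(X)\,e^{-|\theta-X|^2/2}\prod_j\kappa_j(u_j|x_j,u_{j+1}).$$
Let $\nu_\Theta$ be the law of $X$ given $\Theta$ under $\mathbb Q$, and let $\xi=\nabla\log(d\nu_\Theta/d\pi)$. Taking scores of marginals, first in $X$ and then in $\theta$, gives
$$
\xi(X)=\theta-X+\alpha,\qquad\alpha=\mathbb E_{\mathbb Q}\Big[-v+\sum_j(1-2^{-j})\sigma_j\,\Big|\,X,\Theta\Big],
$$
and $z=\bar X-\theta+\sum_j2^{-j}\bar\sigma_j$. Therefore
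$$
\bar X=\theta+z-\sum_j2^{-j}\bar\sigma_j,\qquad\bar\xi=-z-\bar v+\sum_j\bar\sigma_j.\tag{7}
$$

**Step 3: a new law for $(Y,\Theta)$.** Under the original law let $y=Y+B_{1/2}$ and $r=D+B_1-B_{1/2}$, so that $\theta=y+r$. Let $k(r,u_0|y)$ be the conditional density of $(r,u_0)$ given $y$. Put
$$\zeta=\nabla_y\log k(r,u_0|y),\qquad\hat D=\mathbb E[D|y,r,u_0].$$
Tweedie's formula gives $\nabla_r\log k=2(\hat D-r)$.

The statistic $(2r+u_0)/3$ equals $D$ plus independent noise of variance $1/3$. The difference $r-u_0$ is independent of the triple formed by this statistic, $y$ and $D$. We may thus identify $\zeta$ with $S^Y(\frac12,\frac13)$, and $\hat D$ with $\mathbb E[D|Y^{1/2},D^{1/3}]$. Since $\Theta$ is a function of $(y,r,u_0)$,
$$
\|\zeta\|^2=F_0',\qquad\mathbb E[\hat D|\Theta]=e,\qquad\|\hat D-e\|^2\le N_0.\tag{8}
$$

Define $\mathbb Q'$ by drawing $Y$ and $y$ as before, drawing $(r,u_0)$ from $k(\cdot|y)$, and setting $\theta=y+r$. Then $(y,r,u_0)$, and hence $\Theta$, has its original law. The joint density with respect to $\pi\otimes\text{Lebesgue}$ is proportional to
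$$f'(Y)\,e^{-|y-Y|^2}\,k(\theta-y,u_0|y).$$
Substitute $y=(Y+\theta)/2+w$ and hold $w$ fixed. The logarithmic gradients in $Y$ and in $\theta$ are, respectively,
$$-v'+\theta-Y-\hat D+\zeta/2\qquad\text{and}\qquad Y+\hat D-\theta+\zeta/2 .$$

Let $\nu'_\Theta$ be the law of $Y$ given $\Theta$ under $\mathbb Q'$, and let $\xi'=\nabla\log(d\nu'_\Theta/d\pi)$. Taking scores of marginals gives
$$
\xi'(Y)=\theta-e-Y+\alpha',\qquad\alpha'=\mathbb E_{\mathbb Q'}[-v'+e-\hat D+\zeta/2\,|\,Y,\Theta],
$$
and
$$
\bar Y=\theta+z-e-\bar\zeta/2,\qquad\bar\xi'=-z-\bar v'+\bar\zeta.\tag{9}
$$

**Step 4: applying exact monotonicity.** The fields $\xi$ and $\xi'$ are square integrable, so $\nu_\Theta$ and $\nu_\Theta'$ are regular for almost every $\Theta$. Fix such a $\Theta$. Let $(X^*,Y^*)$ be an optimal coupling of these two laws, and put $\Delta=X^*-Y^*-(\bar X-\bar Y)$.

The vector $\Delta$ has mean zero, and $\xi(X^*)-\xi'(Y^*)$ equals $\alpha-\alpha'-\Delta$ plus a constant vector. Theorem 1 gives
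$$
\begin{aligned}
0&\le(\bar\xi-\bar\xi')\cdot(\bar X-\bar Y)+\mathbb E[(\alpha-\alpha'-\Delta)\cdot\Delta]\\
&\le(\bar\xi-\bar\xi')\cdot(\bar X-\bar Y)+\tfrac12\overline{|\alpha|^2}+\tfrac12\overline{|\alpha'|^2}.
\end{aligned}
$$
The vector $z$, whose size depends on the dimension, cancels between (7) and (9):
$$
\bar\xi-\bar\xi'=-\bar v+\bar v'+\sum_j\bar\sigma_j-\bar\zeta,\qquad\bar X-\bar Y=e+\delta,\qquad\delta=\bar\zeta/2-\sum_j2^{-j}\bar\sigma_j .
$$
By (3), (6) and Cauchy–Schwarz, $\sum_j\|\sigma_j\|\lesssim\sqrt R$. Together with (8), this bounds each of $\|\alpha\|^2$, $\|\alpha'\|^2$, $\|\delta\|^2$ and $\|\bar\xi-\bar\xi'\|^2$ by a constant times $\|v\|^2+\|v'\|^2+R$. Averaging over $\Theta$, we obtain
$$
\langle\bar v,e\rangle\le\langle\bar v',e\rangle+\sum_j\langle\bar\sigma_j,e\rangle-\langle\bar\zeta,e\rangle+C'\big(\|v\|^2+\|v'\|^2+R\big),\tag{10}
$$
with $C'$ absolute.

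**Step 5: the terms involving $e$.** First, $\langle\bar v',e\rangle\le\|v'\|\|D\|$.

Next, by (6), $\sigma_j$ is orthogonal to $e_{j+1}$ under $\mathbb Q$. So (3), (4) and (5) give
$$\Big|\sum_j\langle\bar\sigma_j,e\rangle\Big|\le\sum_{j=0}^\ell\sqrt{F_j}\,\|e-e_{j+1}\|\lesssim R_\ell .$$

Finally, (3) and (8) give $|\langle\zeta,e-\hat D\rangle|\lesssim R$. To bound $\langle\zeta,\hat D\rangle$, put
$$\zeta_j=S^Y(\tfrac12,4^j/3),\qquad\hat D_j=\mathbb E[D|Y^{1/2},D^{4^j/3}].$$
These are reverse martingales for the same filtration, and $\|\zeta_j\|^2=F_j'\to0$ by (3). Hence
$$
|\langle\zeta,\hat D\rangle|=\Big|\sum_{j\ge0}\langle\zeta_j-\zeta_{j+1},\hat D_j-\hat D_{j+1}\rangle\Big|\le\sum_{j\ge0}\sqrt{F_j'N_{j+1}}\lesssim R .
$$
Thus $|\langle\bar\zeta,e\rangle|=|\langle\zeta,e\rangle|\lesssim R$.

**Step 6: returning to the original law.** The left side of (10) is $\mathbb E_{\mathbb Q}[v\cdot e]$. Write
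$$e=e_{\ell+1}+\sum_{j=0}^\ell(e_j-e_{j+1}).$$
The term $v\cdot e_{\ell+1}$ has the same expectation under both laws, because it depends only on $(X,\theta)$.

In the $j$th remaining term, replace $v$ by $\mathbb E[v|x_j]$. Under either law, this changes the expectation by at most $\omega(2^{-j})\|e_j-e_{j+1}\|$. After the replacement the two expectations agree, by (5). Therefore
$$
|\langle v,e\rangle-\langle\bar v,e\rangle|\le2\sum_{j=0}^\ell\omega(2^{-j})\|e_j-e_{j+1}\|\lesssim A+R_\ell,
$$
where $\langle v,e\rangle$ is taken under the original law. Part 3 of Lemma 5, with $P=X$, $h=1$ and $k=1$, gives $|\langle v,D-e\rangle|\lesssim A+R$.

Combining these two bounds with (10) and Step 5,
$$\langle v,D\rangle-\|v'\|\|D\|\lesssim A+\|v'\|^2+R_\ell .$$
Let $\ell\to\infty$ and undo the rescaling. ∎

## Appendix B: Proofs of the Remaining Results

### B.1 Proof of Lemma 5

**Part 1.** The pair $(Y^h,D^a)$ observes $(Y,D)$ in Gaussian noise with covariance $\operatorname{diag}(h,a)\otimes I_d$. The pair $(X^h,D^a)$ is equivalent to $(X^h-D^a,D^a)$, which observes $(Y,D)$ with noise covariance
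$$T\operatorname{diag}(h,a)T^\top\otimes I_d,\qquad T=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$
The squared singular values of $T$ lie in $[\frac14,4]$. In both cases the covariance therefore lies between $4^{-j-2}b\,I_{2d}$ and $4^{j+2}b\,I_{2d}$. A larger covariance is obtained by adding independent noise, which cannot decrease the mmse. So all the numbers in question lie in $[m(4^{-j-2}b),m(4^{j+2}b)]$.

**Part 2.** The martingale and mean-zero properties follow by taking scores of marginals. Bayes' rule gives
$$\nabla_x\log p(x|D^a)=\nabla\log p(x)+S^P(h,a)\qquad\text{at }x=P^h,$$
and the two terms on the right are orthogonal. De Bruijn's identity then yields $\partial_h\mathrm{MI}(D^a;P^h)=-\frac12F^P(h,a)$. Since $D^a$ and $P^h$ are independent given $D$,
$$\mathrm{MI}(D^a;P^h)=\mathrm{MI}(D^a;D)-\mathrm{MI}(D^a;D|P^h).$$
Applying the I–MMSE formula to the last term gives the identity.

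**Part 3.** Put $h_{-1}=h$ and $h_j=\min(h,2^{-j}b)$ for $j\ge0$. The vectors $g_j=\mathbb E[D|P^{h_j},D^{h_j}]$ form a martingale converging to $D$ in $L^2$. By part 1, $\|g_0-g_{-1}\|^2\le N_k(b)$, and $\|g_{j+1}-g_j\|^2\le N_j(b)$ for $j\ge0$.

The increment $g_{j+1}-g_j$ is orthogonal to every function of $(P^{h_j},D^{h_j})$. One such function is $X$ plus independent Gaussian noise of variance at most $2h_j$. Hence
$$
|\langle v,D-g_{-1}\rangle|\le\|v\|\sqrt{N_k(b)}+\sum_{j\ge0}\omega(2^{1-j}b)\sqrt{N_j(b)} .
$$
Use $N_k(b)\le2^{k/2}R(b)$ in the first term and Cauchy–Schwarz in the sum. ∎

### B.2 Proof of Lemma 7

Fix $h$, and let $\gamma_h=N(0,hI_d)$ and $\theta=X_t+B_h$. Let $\mu_t^\theta$ and $\pi^\theta$ be the probability measures obtained by reweighting $\mu_t$ and $\pi$ by $e^{-|x-\theta|^2/(2h)}$. Then (1) applies to $\pi^\theta$, and $\mathbb E\,I(\mu_t^\theta|\pi^\theta)=I(t)$.

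Define
$$\tilde v_t=-\nabla\log\frac{d(\mu_t*\gamma_h)}{d(\pi*\gamma_h)},\qquad G(t)=H(t)-\mathrm{KL}(\mu_t*\gamma_h|\pi*\gamma_h).$$
By Tweedie's formula, $h\tilde v_t(\theta)$ is the mean of $\pi^\theta$ minus the mean of $\mu_t^\theta$. A difference of means is at most the $W_2$ distance, so (1) gives $\|\tilde v_t(\theta)\|^2\le I(t)$. The chain rule for conditional relative entropy and (1) give
$$0\le G(t)=\mathbb E\,\mathrm{KL}(\mu_t^\theta|\pi^\theta)\le hI(t)/2 .$$

The measure $\pi*\gamma_h$ is log-concave. Theorem 1, applied to $X_t+B_h$, shows that $-G'(t)=I(t)-\langle v_t(X_t),\tilde v_t(\theta)\rangle$. Therefore
$$\omega_t(h)^2\le\|v_t(X_t)-\tilde v_t(\theta)\|^2\le-2G'(t).$$
Integrating over $[s,\infty)$ proves the first claim.

For $\lambda>0$, the monotonicity of $\omega_t$ and of $I$ now gives
$$\int_s^{2s}t\,\omega_t(\lambda t)^2dt\le4\lambda s^2I(s)\lesssim\lambda\int_{s/2}^stI(t)\,dt .$$
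Sum over $s=\tau/2,\tau/4,\dots$ and use (2). This yields
$$\int_0^\tau t\,\omega_t(\lambda t)^2dt\lesssim\lambda W_2^2(\mu_0,\mu_\tau).$$
Take $\lambda=2^{-j}K$, multiply by $2^{j/2}$ and sum over $j$. The remaining term of $A_t$ is $I(t)$, which is covered by (2). ∎

### B.3 Proof of Lemma 8

Put $D_t=X_{t\wedge\tau}-Y$, and write $m_t$ and $N_{j,t}$ for the corresponding quantities of Definition 4. Define
$$
J_t(b)=2b\,\mathrm{MI}(D_t;D_t^b\,|\,Y^b)=\int_1^\infty\operatorname{mmse}(D_t|Y^b,D_t^{\lambda b})\frac{d\lambda}{\lambda^2},
$$
where the equality is the I–MMSE formula. Thus $0\le J_t(b)\le D_*^2$, and the integrand is nondecreasing in $b$. Keeping only $\lambda\in[1,2]$ in a difference of two such integrals gives
$$
m_t(b_2)-m_t(b_1)\le2\,[J_t(b_2)-J_t(b_1/2)]\qquad(b_1\le b_2).\tag{11}
$$

The mutual information in $J_t(b)$ is the conditional differential entropy of $D_t^b$ given $Y^b$, minus a constant. The variable $Y^b$ does not depend on $t$, and the conditional Fisher information of $D_t^b$ is at most $d/b$. We may therefore apply the chain rule of Theorem 1 conditionally on $Y^b$. Tweedie's formula and the independence of $B'$ give, for almost every $t<\tau$,
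$$
\partial_tJ_t(b)=2\big\langle v_t(X_t),\,D_t-\mathbb E[D_t|Y^b,D_t^b]\big\rangle.\tag{12}
$$

Fix $j\ge0$, and put $\Lambda=4^{j+2}$, $\rho=2\Lambda^2$ and $\Psi(t)=J_t(Kt/(2\Lambda))$. Then $\Psi(\rho t)=J_{\rho t}(\Lambda Kt)$, so (11) gives
$$
\tfrac12N_{j,t}(Kt)\le[\Psi(\rho t)-\Psi(t)]-[J_{\rho t}(\Lambda Kt)-J_t(\Lambda Kt)].
$$
Integrate against $dt/t$ over $[t_0,\tau]$, where $t_0>0$. The first bracket telescopes and contributes at most $D_*^2\log\rho$.

For $s\ge t$ we have $\Lambda Kt\le4^{j+2}Ks$. By (12) and part 3 of Lemma 5, the absolute value of the second bracket is
$$\lesssim2^{j/4}\int_t^{\rho t\wedge\tau}\sqrt{A_s(Ks)R_s(Ks)}\,ds .$$

Put $\mathcal A=\int_0^\tau tA_t(Kt)\,dt$ and $\mathcal R=\int_{t_0}^\tau R_t(Kt)\,dt/t$. The first is finite by Lemma 7, and the second is finite because $R_t\lesssim D_*^2$. Since $\log\rho\lesssim j+1$, Fubini's theorem and Cauchy–Schwarz give
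$$\int_{t_0}^\tau N_{j,t}(Kt)\frac{dt}t\lesssim(j+1)\big(D_*^2+2^{j/4}\sqrt{\mathcal A\mathcal R}\big).$$
Multiplying by $2^{-j/2}$ and summing gives $\mathcal R\lesssim D_*^2+\sqrt{\mathcal A\mathcal R}$. Hence $\mathcal R\lesssim D_*^2+\mathcal A$. Let $t_0\to0$. ∎

### B.4 Proof of Theorem 10

**The upper bound.** Integrating the inequality of Li and Yau (1986) gives $I(t)\le n/(2t)$. The curvature bound gives $I(t)\le e^{-2(t-1)}I(1)$ for $t\ge1$ (Bakry and Émery, 1985). Letting $\tau\to\infty$ in (2) gives $\int_0^\infty tI(t)\,dt\le W^2/2$, and in particular $I(1)\le W^2$.

Put $t_0=\min(\frac12,W^2/n)$ and split time at $t_0$ and $1$. Using Cauchy–Schwarz on the middle interval,
$$
\big(\mathbb E\,d(X_0,X_\infty)^2\big)^{1/2}\le\int_0^\infty\sqrt{I(t)}\,dt\le\sqrt{2nt_0}+W\sqrt{\tfrac12\log(1/t_0)}+W .
$$
This proves part 1.

**The manifold.** Let $L=\lfloor\frac14\log_2n\rfloor$ and $n_k=2^{k+k_0}$, where $k_0$ is a large absolute constant. Let $\mathcal B=\prod_{k=1}^LS^{n_k}$ be a product of unit spheres, and let $z_k$ be the height function on the $k$th factor. Increase $n_1$ by one if necessary, so that $q=n-\dim\mathcal B$ is odd.

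Let $\mathcal F$ be the $q$-sphere of radius $L$, and let $\mathcal K$ be its unit Hopf field. This is a Killing field whose integral curves are great circles.

Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. On $\mathcal B$ define
$$\psi=\sum_k\varphi(z_k),\qquad w=(1+|\nabla\psi|^2)^{-1/2},\qquad a=w\,d\psi .$$
Then $|a|\le1$. Give $M=\mathcal B\times\mathcal F$ the metric
$$|(\xi,\eta)|_g^2=|\xi|^2+|\eta-a(\xi)\mathcal K|^2 .$$
The projection to $\mathcal B$ is a Riemannian submersion with totally geodesic fibers (Besse, 1987, Theorem 9.59). The horizontal lift of $\xi$ is $\tilde\xi=(\xi,a(\xi)\mathcal K)$, and the volume is the product volume.

**Its curvature.** As in the classical constructions of positive Ricci curvature on bundles (Nash, 1979), the curvature of the fiber will dominate the mixed terms. The O'Neill tensor is $\frac12da\otimes\mathcal K$. For vertical $\eta$, Proposition 9.36 of Besse (1987) gives
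$$
\begin{aligned}
\mathrm{Ric}(\tilde\xi,\tilde\xi)&=\mathrm{Ric}_{\mathcal B}(\xi,\xi)-\tfrac12|da(\xi,\cdot)|^2,\\
|\mathrm{Ric}(\tilde\xi,\eta)|&\le\tfrac12|\operatorname{div}da|\,|\xi||\eta|,\\
\mathrm{Ric}(\eta,\eta)&\ge(q-1)L^{-2}|\eta|^2 .
\end{aligned}
$$

On a unit sphere, the Hessian of the height $z$ is $-z$ times the metric. So $\nabla^2\psi$ and $\nabla^3\psi$ are direct sums over the factors of bounded tensors, and their norms as multilinear forms are $\lesssim1$. Since $|\nabla\psi|\le1/w$, the norms of $\nabla w$ and $\nabla^2w$ are $\lesssim w^2$. Thus $da=dw\wedge d\psi$ and $\nabla da$ have norms $\lesssim1$, and $|\operatorname{div}da|\le C_2\dim\mathcal B$ for an absolute $C_2$.

Choose $k_0\ge5$ large enough that $\mathrm{Ric}(\tilde\xi,\tilde\xi)\ge2|\xi|^2$. Since $\dim\mathcal B\lesssim n^{1/4}$, for large $n$ we have
$$(q-1)L^{-2}\ge1+(C_2\dim\mathcal B)^2 .$$
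The three curvature estimates then give $\mathrm{Ric}\ge g$.

**The data.** Let $p_k(s,z_k)$ be the heat kernel on $S^{n_k}$ started at the north pole, as a density with respect to the uniform law. Put $s_0=1/(12n_L)$ and $f_0=\prod_kp_k(s_0,z_k)$. Because the fibers are totally geodesic, the heat flow on $M$ is $f_t=\prod_kp_k(s_0+t,z_k)$.

On $S^{n_k}$ we have $\Delta z_k=-n_kz_k$ and $\Delta z_k^2=2-2(n_k+1)z_k^2$. With $s=s_0+t$, these give
$$\mathbb Ez_k=e^{-n_ks},\qquad\mathbb Ez_k^2\le n_k^{-1}+e^{-2n_ks}.$$
By Markov's inequality,
$$
\mathbb P(z_k\le\tfrac23)\le3n_ks,\qquad\mathbb P(z_k\ge\tfrac13)\le9/n_k+9e^{-2n_ks}.\tag{13}
$$

To bound $W$, couple the base marginals of $\mu_0$ and $\pi$ independently, and lift the minimizing geodesics horizontally. Each lift acts on the fiber by an isometry, so it preserves the uniform law there. Hence $W\le\operatorname{diam}\mathcal B\lesssim\sqrt L$. Testing against the $1$-Lipschitz function $L^{-1/2}\sum_kz_k$ gives $W\ge e^{-1/12}\sqrt L\ge1$.

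**The cost of the flow.** The velocity on $M$ is the horizontal lift of the velocity on $\mathcal B$. The heights $z_k(t)$ along a trajectory are therefore independent processes. They are nonincreasing, because $p_k(s,\cdot)$ is nondecreasing (Cheeger and Yau, 1981).

It follows that the fiber coordinate moves in one direction along a great circle, through the length
$$\vartheta=\sum_{k=1}^L\int_0^\infty w\,\Big|\frac d{dt}\varphi(z_k(t))\Big|\,dt\le L .$$
This is less than half a great circle, so the endpoints are at distance exactly $\vartheta$ in $\mathcal F$. Since $|\eta|\le\sqrt2\,|(\xi,\eta)|_g$, we obtain $d(X_0,X_\infty)\ge\vartheta/\sqrt2$.

Now $|\nabla\psi|^2\lesssim\sum_j\mathbf 1\{z_j\in[\frac13,\frac23]\}$. Use the first bound in (13) when $n_js\le1$ and the second otherwise. Since the $n_j$ grow geometrically, the expectation of this sum is $\lesssim1$ at every time. Independence and Jensen's inequality then give $\mathbb E[w\,|\,z_k(t)]\gtrsim1$. The speed $\dot z_k(t)$ is a function of $t$ and $z_k(t)$, so
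$$
\mathbb E\vartheta\gtrsim\sum_{k=1}^L\mathbb E\big[\varphi(z_k(0))-\varphi(z_k(\infty))\big]\ge L\Big(1-\frac14-\frac9{64}\Big)\ge\frac L2 .
$$
Therefore $\mathbb E\,d(X_0,X_\infty)^2\gtrsim L^2\gtrsim W^2\log n$. ∎
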